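# Nearly Sharp Stepsize and Rate Bounds for Incremental Aggregated Proximal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas proved that the incremental aggregated proximal algorithm converges linearly on a strongly convex sum of $m$ smooth convex functions when its stepsize is small enough. We show that for cyclic selection the stepsize range is governed by the largest eigenvalue $\Lambda$ of an explicit matrix, formed from the curvature bounds of the components and their order. Linear convergence holds for every stepsize below $0.84/\Lambda$, at a rate that is optimal to first order in the inverse condition number. The constant $0.84$ cannot be replaced by $0.87$. The theorem allows bounded deviations from the cyclic schedule, so it contains the result of Bertsekas, and it also covers the incremental aggregated gradient method.

For equal Lipschitz constants and large $m$, the new range is over four times the largest one we know of in the literature. On ill-conditioned problems, the guaranteed progress per cycle is then more than twice that of an optimally tuned gradient step. We also find exact thresholds for quadratic problems and apply the results to incremental augmented Lagrangian methods.

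## 1. Incremental Aggregated Methods and Their Stepsize Range

Our subject is the problem

$$\text{minimize}\quad F(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\mathbb R^n. \tag{1.1}$$

Here $m\ge2$, each $f_i$ is convex and differentiable, and $F$ is strongly convex with coefficient $\sigma>0$ and minimum $x^*$. A prime denotes transposition, and $\|x\|_M^2=x'Mx$. We assume that for some symmetric positive semidefinite matrices $M_i$,

$$f_i(x)\le f_i(z)+\nabla f_i(z)'(x-z)+\tfrac12\|x-z\|_{M_i}^2,\qquad\forall\ x,z, \tag{1.2}$$

and we write $L=\|M_1+\cdots+M_m\|$.

If $\nabla f_i$ has Lipschitz constant $L_i$, we may take $M_i=L_iI$, and then $L=\sum_iL_i$. Matrix bounds are familiar from coordinate descent [QuR16], and they can make $L$ smaller than $\sum_iL_i$ by a factor as large as $\min\{m,n\}$.

### *Incremental Aggregated Gradient and Proximal Methods*

The algorithms we study have the form

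$$x_{k+1}=x_k-\alpha\sum_{i=1}^m\nabla f_i(x_{\ell_i(k)}),\qquad \ell_i(k)\le k+1,\qquad k\ge0, \tag{1.3}$$

where $\alpha>0$ and the iterates with nonpositive index are arbitrary initial data. If all $\ell_i(k)\le k$, this is the *incremental aggregated gradient method* (IAG). If $\ell_i(k)=k+1$ for exactly one index $i=i_k$, then Eq. (1.3) is equivalent to

$$x_{k+1}=\arg\min_x\Big\{f_{i_k}(x)+\sum_{i\ne i_k}\nabla f_i(x_{\ell_i(k)})'x+\frac1{2\alpha}\|x-x_k\|^2\Big\},$$

which is the *incremental aggregated proximal method* (IAP) of Bertsekas [Ber15].

On a single processor, the natural deterministic implementation visits the components in turn and stores the latest gradient of each. Let $c_i(k)$ be the largest integer $j\le k$ with $j\equiv i\pmod m$. *Cyclic IAG* and *cyclic IAP* correspond to $\ell_i(k)=c_i(k)+\nu$, with $\nu=0$ and $\nu=1$, respectively. To include asynchronous implementations, we assume only that for some $\nu\in\{0,1\}$ and some integer $d\ge0$,

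$$|\ell_i(k)-c_i(k)-\nu|\le d,\qquad\forall\ i,k. \tag{1.4}$$

Every schedule with delays $k-\ell_i(k)\le b$ satisfies this condition with $d=\max\{b+1,m\}$.

### *Known Stepsize Bounds*

Linear convergence of IAG for small stepsizes was shown by Blatt, Hero, and Gauchman [BHG07] for quadratic problems, and by Gürbüzbalaban, Ozdaglar, and Parrilo [GOP17] in general. The corresponding theorem for IAP is Prop. 1.1 of [Ber15]. It asserts linear convergence under bounded delays for all $\alpha$ below an unspecified threshold.

Subsequent work gave explicit bounds, and also allowed constraints and weaker growth conditions [AFJ16], [VGO18]. Zhang, Dai, Guo, and Peng [ZDG21] treat IAP itself, with a stepsize of order $1/(b^2\sum_iL_i)$. For IAG, complexity bounds linear in $b$ and in the condition number appear in [FeJ23] and [ZHM26]. The widest published range known to us is that of Sun, Sun, Li, and Liao [SSL19],

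$$\alpha<\frac{2}{(2b+1)\sum_iL_i}. \tag{1.5}$$

For a cyclic order this is about $1/(m\sum_iL_i)$.

These results use the schedule only through $b$, which limits how far they can be improved. The scalar recursion $x_{k+1}=x_k-\alpha Lx_{k-b}$ loses stability at $\alpha L=2\sin(\pi/(4b+2))$ [LeM76], and for $b\approx m$ this means $\alpha\approx1.57/(mL)$.

Schmidt, Le Roux, and Bach [SLB17] remarked that the stepsize needed by cyclic IAG had not been precisely characterized. Mokhtari, Gürbüzbalaban, and Ribeiro [MGR18] obtained a cyclic method that provably outperforms the gradient method, by modifying IAG to aggregate the iterates as well.

### *An Eigenvalue That Governs the Stepsize*

Let $\Lambda$ be the largest eigenvalue of the symmetric block matrix with blocks

$$\Big(\frac m2-|i-j|\Big)M_i^{1/2}M_j^{1/2},\qquad i,j=1,\ldots,m. \tag{1.6}$$

When $M_i=L_iI$, it can be computed from the $m\times m$ matrix with entries $(m/2-|i-j|)\sqrt{L_iL_j}$. We will see that

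$$\frac{2mL}{\pi^2}\le\frac{L}{m\big(1-\cos(\pi/m)\big)}\le\Lambda\le\frac{mL}2, \tag{1.7}$$

with equality in the middle when all the $M_i$ are equal. Our main result is the following.

> **Proposition 1.1:** There are absolute constants $C,C'>0$ with the following property. Let $\{x_k\}$ satisfy Eqs. (1.3) and (1.4), and suppose that
> $$\mu=0.84-\alpha\Lambda-C\alpha L\sqrt{d(m+d)}>0. \tag{1.8}$$
> Then $\|x_k-x^*\|\le\gamma\rho^k$ for some $\gamma>0$ and all $k\ge0$, where
> $$\rho=\left(1+\frac{2\alpha\sigma}{(1+\xi)^2}\right)^{-1/2},\qquad \xi=\frac{C'}{\mu}\sqrt{\frac\sigma L}. \tag{1.9}$$
> In particular, cyclic IAP and cyclic IAG converge linearly whenever $\alpha<0.84/\Lambda$.

For any schedule with bounded delays, condition (1.8) holds for small $\alpha$, so the proposition contains the theorem of [Ber15]. For cyclic schedules it admits every $\alpha<1.68/(mL)$, whatever the matrices $M_i$. For large $m$, this already exceeds what any bound based on $b$ alone can give. If the $M_i$ are equal and $m\ge30$, it admits $\alpha=4.14/(mL)$.

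The number $\Lambda$ also records the effect of the order. If $M_i=M_j=(L/2)I$ and the other matrices vanish, then

$$\Lambda=\frac L2\Big(\frac m2+\Big|\frac m2-|i-j|\Big|\Big).$$

Placing these two components half a cycle apart, rather than next to each other, nearly doubles the range in Prop. 1.1.

### *Limits of the Stepsize Range*

The next proposition shows that little further improvement is possible.

> **Proposition 1.2:** In each of the following cases there is a problem satisfying our assumptions on which the indicated method has a nonconstant periodic trajectory.
>
> (a) Cyclic IAG, for any matrices $M_i$ with positive definite sum, when $\alpha\Lambda\ge1$.
>
> (b) Cyclic IAP, for $n=1$, $m\ge20$, and any constants $M_i=L_i\ge0$ that are not all zero, when $\alpha(\Lambda-3L)\ge1$.
>
> (c) Either cyclic method, for $n=4$, $M_i=\bar LI$, and all sufficiently large $m$, when $\alpha\Lambda\ge0.87$.

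By Eq. (1.7), $L/\Lambda=O(1/m)$. Hence for every list of Lipschitz constants, the supremum of the stepsizes that guarantee convergence of cyclic IAP lies between $0.84/\Lambda$ and $(1+O(1/m))/\Lambda$. For equal constants and large $m$ it is determined to within four percent.

For quadratic components we have exact answers. They show that the trajectories of part (c) occur at stepsizes for which every quadratic problem is solved.

> **Proposition 1.3:** Let the $f_i$ be quadratic.
>
> (a) Cyclic IAG converges linearly if $\alpha\Lambda<1$.
>
> (b) If $m\ge3$ and $M_i=\bar LI$, cyclic IAP converges linearly if $\alpha\bar L<\sec(\pi/m)-1$.
>
> If either condition is violated, the corresponding method has a nonconstant periodic trajectory on some quadratic problem with the given curvature bounds [with $n=2$ in case (b)].

The proof of Prop. 1.1 is in Section 3. It applies cyclic monotonicity of gradients [Roc66] to three successive visits to the same component, and then compares every frequency of oscillation with the one that changes sign after each cycle. Testing such inequalities in the frequency domain is the multiplier method of Zames and Falb [ZaF68], applied to optimization algorithms by Lessard, Recht, and Packard [LRP16]. The role of an antiperiodic eigenvalue problem is classical for Hill's equation [MaW66].

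Propositions 1.2 and 1.3 are proved in Section 4. The construction for Prop. 1.2(c) adapts the roots-of-unity cycles that Goujaud, Taylor, and Dieuleveut [GTD23] used for the heavy ball method.

## 2. Application to Incremental Augmented Lagrangian Methods

Take the separable problem

$$\text{minimize}\quad\sum_{i=1}^mh_i(y^i)\qquad\text{subject to}\quad y^i\in Y_i,\quad\sum_{i=1}^mA_iy^i=a,$$

where each $Y_i$ is nonempty, closed, and convex, and each $h_i$ is real-valued and strongly convex with coefficient $\sigma_i$. With $i\equiv k\pmod m$, the cyclic incremental aggregated augmented Lagrangian iteration (IAAL) is

$$y^i_{k+1}=\arg\min_{y^i\in Y_i}\Big\{h_i(y^i)+\lambda_k'A_iy^i+\frac\alpha2\Big\|A_iy^i+\sum_{j\ne i}A_jy_k^j-a\Big\|^2\Big\},$$

$$y^j_{k+1}=y^j_k\quad(j\ne i),\qquad\lambda_{k+1}=\lambda_k+\alpha\Big(\sum_jA_jy^j_{k+1}-a\Big).$$

As shown in [Ber15], once every block has been updated this is IAP applied to the functions $-q_i$, where

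$$q_i(\lambda)=\min_{y^i\in Y_i}\big\{h_i(y^i)+\lambda'(A_iy^i-a/m)\big\}.$$

The conjugate of a closed function that is strongly convex with coefficient $\sigma_i$ has a gradient with Lipschitz constant $1/\sigma_i$. Hence $-q_i$ satisfies Eq. (1.2) with $M_i=A_iA_i'/\sigma_i$, and $\Lambda$ is the largest eigenvalue of the matrix with blocks

$$\Big(\frac m2-|i-j|\Big)\frac{A_i'A_j}{\sqrt{\sigma_i\sigma_j}}.$$

If $\sum_iq_i$ is strongly concave, Prop. 1.1 shows that $\lambda_k$ converges linearly for every penalty parameter $\alpha<0.84/\Lambda$. The updated block $y^i_{k+1}$ attains the minimum defining $q_i(\lambda_{k+1})$, and this minimizer is Lipschitz continuous in $\lambda$. Thus the primal iterates converge linearly as well.

## 3. Proof of Proposition 1.1

We normalize so that $x^*=0$ and $F(x^*)=0$, and we extend $f_k$ and $M_k$ to all integers $k$ with period $m$. For complex vectors an asterisk denotes the conjugate transpose, and $\mathrm i$ is the imaginary unit.

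### *Properties of the Eigenvalue*

Call a sequence *antiperiodic* if $y_{k+m}=-y_k$ for all $k$, and identify it with $(y_1,\ldots,y_m)$. On such sequences define

$$(Ty)_k=2y_k-y_{k+1}-y_{k-1},\qquad (Wy)_k=\sum_{j=1}^m\Big(\frac m2-|k-j|\Big)y_j,\qquad 1\le k\le m.$$

The function $m/2-|k|$ on $|k|\le m$ extends antiperiodically. For $|k|<m$, its image under $T$ equals $2$ at $k=0$ and vanishes elsewhere. Hence $W=2T^{-1}$, and

$$\frac\Lambda2=\max_{y\ne0\text{ antiperiodic}}\ \frac{\sum_{k=1}^m\|y_k\|_{M_k}^2}{\sum_{k=1}^m\|y_{k+1}-y_k\|^2}. \tag{3.1}$$

The eigenvectors of $T$ are the sequences $e^{\mathrm ik\theta}w$ with $e^{\mathrm im\theta}=-1$, and its eigenvalues are $4\sin^2(\theta/2)$. Taking $\theta=\pi/m$ and $w$ a leading eigenvector of $\sum_iM_i$ gives the lower bounds in Eq. (1.7). This choice is optimal when the $M_i$ are equal.

For the upper bound, use $2y_k=-\sum_{j=k}^{k+m-1}(y_{j+1}-y_j)$. This gives

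$$\|y_k\|^2_{M_k}\le\frac m4\sum_{j=1}^m\|y_{j+1}-y_j\|^2_{M_k},$$

and we sum over $k$.

In the rest of this section we assume that the $M_i$ are positive definite. The general case follows by adding a small multiple of $I$ to each of them and doubling $C'$. After a change of variables, Th. 2.1.5 of [Nes04] gives

$$f_i(x)\ge f_i(z)+\nabla f_i(z)'(x-z)+\tfrac12\|\nabla f_i(x)-\nabla f_i(z)\|^2_{M_i^{-1}}, \tag{3.2}$$

as well as the first of the inequalities

$$\|\nabla f_i(x)-\nabla f_i(z)\|_{M_i^{-1}}\le\|x-z\|_{M_i},\qquad\Big\|\sum_{i=1}^mw_i\Big\|^2\le L\sum_{i=1}^m\|w_i\|^2_{M_i^{-1}}. \tag{3.3}$$

The second follows from the Cauchy–Schwarz inequality.

### *An Inequality for Sequences*

The constant $0.84$ comes from the following lemma.

> **Lemma 3.1:** Let $\{\delta_k\}_{k\in\mathbb Z}\subset\mathbb R^n$ be absolutely summable, and put
> $$p_k=\delta_k+\cdots+\delta_{k-m+1},\qquad v_k=2\delta_k+\delta_{k-m}.$$
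> Then for $\nu\in\{0,1\}$,
> $$\frac12\sum_k\|p_k\|^2-\nu\sum_kv_k'p_k\le\frac{\Lambda}{0.84}\sum_kv_k'M_k^{-1}\delta_k. \tag{3.4}$$

**Proof:** (a) We first verify that

$$0.42\,\pi^2(1-\cos\omega)\le\omega^2(2+\cos\omega),\qquad0<\omega\le\pi. \tag{3.5}$$

Since $0.42\pi^2<4.146$, it suffices to show that

$$h(t)=(4.146+t)\frac{1-\cos\sqrt t}{t}=\frac{4.146+t}{2}\prod_{j\ge1}\Big(1-\frac{t}{4\pi^2j^2}\Big)^2$$

is at most $3$ on $(0,\pi^2]$. The product shows that $\ln h$ is concave there. At $t_0=2.548^2$ we have $h(t_0)<2.997$ and

$$(\ln h)'(t_0)=\frac1{4.146+t_0}-\frac1{t_0}+\frac{\cot1.274}{5.096}.$$

To five decimals the three terms are $0.09400$, $-0.15403$, and $0.06001$, so $|(\ln h)'(t_0)|<10^{-4}$. The tangent line bound gives $h(t)\le2.997\,e^{0.00065}<3$.

(b) We decompose both sides of Eq. (3.4) by frequency. For $\omega\in(-\pi,\pi]$ let

$$a_k=\sum_{j\in\mathbb Z}\delta_{k+jm}e^{-\mathrm ij\omega},$$

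so that $a_{k+m}=e^{\mathrm i\omega}a_k$. Expand $a_k=m^{-1/2}\sum_\theta\hat a_\theta e^{\mathrm ik\theta}$, where $\theta$ ranges over the $m$ points of $(-\pi,\pi]$ with $e^{\mathrm im\theta}=e^{\mathrm i\omega}$. By Parseval's identity, each side of Eq. (3.4) is an average over $\omega$. By conjugate symmetry it suffices to compare the integrands for $0<\omega\le\pi$.

The integrand of $\sum_kv_k'M_k^{-1}\delta_k$ is

$$(2+\cos\omega)\sum_{k=1}^ma_k^*M_k^{-1}a_k. \tag{3.6}$$

Passing from $\delta$ to $p$ multiplies $\hat a_\theta$ by $D=(1-e^{-\mathrm i\omega})/(1-e^{-\mathrm i\theta})$. The integrand of the left side is therefore $\sum_\theta R_\theta\|\hat a_\theta\|^2$, where

$$R_\theta=\tfrac12|D|^2-\nu\operatorname{Re}\big((2+e^{\mathrm i\omega})D\big)=\frac{\operatorname{Re}(\zeta e^{\mathrm i\nu\theta})}{4\sin^2(\theta/2)},\qquad\zeta=1-\cos\omega+3\mathrm i\sin\omega.$$

(c) We claim that with $\tilde\theta=\theta+(\pi-\omega)/m$,

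$$R_\theta\le\frac{2+\cos\omega}{0.84}\cdot\frac{2}{4\sin^2(\tilde\theta/2)}. \tag{3.7}$$

Suppose $\theta>0$. Then $\operatorname{Re}(\zeta e^{\mathrm i\nu\theta})\le1-\cos\omega$. Also $\theta\ge\omega/m$, so $\tilde\theta\le(\pi/\omega)\theta$. It follows that

$$|\sin(\tilde\theta/2)|\le(\pi/\omega)\sin(\theta/2).$$

Indeed, when $\theta\le\omega$ this follows from monotonicity and concavity of the sine on $[0,\pi/2]$, and otherwise the right side is at least $1$. Now Eq. (3.5) gives Eq. (3.7).

Suppose $\theta<0$. Then $\theta\le(\omega-2\pi)/m$, so $\theta\le\tilde\theta<0$ and $\sin^2(\tilde\theta/2)\le\sin^2(\theta/2)$. Moreover,

$$\tfrac92(2+\cos\omega)^2-|\zeta|^2=\tfrac12(4+5\cos\omega)^2\ge0.$$

Since $\sqrt{9/2}<2/0.84$, Eq. (3.7) holds again.

(d) The sequence $\tilde a_k=e^{\mathrm ik(\pi-\omega)/m}a_k$ is antiperiodic and has coefficient $\hat a_\theta$ at frequency $\tilde\theta$. Using $W=2T^{-1}$ and the definition of $\Lambda$, we get

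$$\sum_\theta\frac{2\|\hat a_\theta\|^2}{4\sin^2(\tilde\theta/2)}=\tilde a^*W\tilde a\le\Lambda\sum_{k=1}^m\tilde a_k^*M_k^{-1}\tilde a_k=\Lambda\sum_{k=1}^ma_k^*M_k^{-1}a_k.$$

Together with Eqs. (3.6) and (3.7), this proves the lemma. **Q.E.D.**

### *A Bound on the Sum of Squared Steps*

For a vector sequence, write $\|w\|_{[j,N]}^2=\sum_{k=j}^N\|w_k\|^2$. The notation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$. The next lemma concerns an arbitrary sequence, and bounds its steps by its failure to satisfy the cyclic iteration.

> **Lemma 3.2:** There is an absolute constant $C\ge1$ with the following property. Suppose that $\mu_0=0.84-\alpha\Lambda>0$. Let $\{x_k\}_{k\in\mathbb Z}$ be any sequence with $x_k=x_{k_0}$ for $k\le k_0$, and put
> $$u_k=\frac{x_k-x_{k+1}}\alpha,\qquad s_k=\sum_{i=1}^m\nabla f_i(x_{c_i(k)+\nu}),\qquad r_k=u_k-s_k. \tag{3.8}$$
> Then for all $N\ge k_0$,
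> $$\mu_0\|u\|_{[k_0,N]}\le C\Big(\|r\|_{[k_0,N]}+\sqrt{F(x_{k_0})/\alpha}\Big).$$

**Proof:** The position of $k_0$ plays no role, so we take $k_0=0$. Let

$$R=\|r\|_{[0,N]}+\sqrt{F(x_0)/\alpha},$$

and note that $\alpha mL\le5$ by Eq. (1.7). Set

$$z_k=x_{k+\nu},\qquad g_k=\nabla f_k(z_k),\qquad\delta_k=g_k-g_{k-m},\qquad\Delta_k=z_k-z_{k-m}.$$

Then $s_k=g_k+\cdots+g_{k-m+1}$ and $\delta_k=s_k-s_{k-1}$. For $k<0$ we have $\delta_k=\Delta_k=u_k=0$ and $s_k=-r_k=\nabla F(x_0)$. Also,

$$m\|\nabla F(x_0)\|^2\le2mLF(x_0)\le10R^2. \tag{3.9}$$

(a) We compare three successive visits to one component. Let $w_k=\Delta_k-M_k^{-1}\delta_k$. Adding Eq. (3.2) for the three pairs

$$(x,z)=(z_{k-m},z_k),\quad(z_{k-2m},z_{k-m}),\quad(z_k,z_{k-2m})$$

yields

$$(\delta_k+\delta_{k-m})'w_k+\delta_{k-m}'w_{k-m}\ge0.$$

Adding Eq. (3.2) for the two orderings of $z_k$ and $z_{k-m}$ yields $\delta_k'w_k\ge0$. Sum the first inequality over $0\le k\le N$ and the second over $N-m<k\le N$. With $v_k=2\delta_k+\delta_{k-m}$, we obtain

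$$E:=\sum_{k=0}^Nv_k'M_k^{-1}\delta_k\le\sum_{k=0}^Nv_k'\Delta_k. \tag{3.10}$$

(b) We extend the data beyond $N$ so that Lemma 3.1 applies. For $k>N$, redefine

$$\delta_k=-\delta_{k-m}/2,\qquad s_k=s_{k-1}+\delta_k.$$

Then $v_k=0$ outside $[0,N]$, the sequence $\delta_k$ decays geometrically, and $s_k$ has a limit $s_\infty$. Since $M_k$ has period $m$, the Cauchy–Schwarz inequality gives $E\ge\sum_k\|\delta_k\|^2_{M_k^{-1}}$.

Put $P=\sqrt{mLE}$. By Eq. (3.3),

$$\sum_j\ \max_{0\le t\le m}\|s_{j+t}-s_j\|^2\le P^2. \tag{3.11}$$

In particular, $p_k=s_k-s_{k-m}$ satisfies $\sum_k\|p_k\|^2\le P^2$.

(c) We bound $P$ and $s_\infty$. Let $S_k=2s_k+s_{k-m}$ and $V_k=s_k+\cdots+s_{k-m+1}$. Then $v_k=S_k-S_{k-1}$ and $p_k=V_k-V_{k-1}$, and we have the identities

$$\Delta_k=-\alpha\Big(V_{k-1}+\nu p_k+\sum_{j=k+\nu-m}^{k+\nu-1}r_j\Big),\qquad k\le N,$$

$$-v_k'V_{k-1}=\tfrac12\|p_k\|^2+\tfrac32\big(\|s_k\|^2-\|s_{k-m}\|^2\big)-\big(S_k'V_k-S_{k-1}'V_{k-1}\big).$$

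Substitute the first into Eq. (3.10), and sum the second over all integers $k$. In the terms involving $r$, the vector $r_j$ is multiplied by $-\alpha(2p_{j+m-\nu}+p_{j-\nu})$, and only indexes $-m\le j\le N$ occur. Thus

$$\frac E\alpha\le\frac12\sum_k\|p_k\|^2-\nu\sum_kv_k'p_k+\frac{3m}2\big(\|\nabla F(x_0)\|^2-\|s_\infty\|^2\big)+3P\|r\|_{[-m,N]}.$$

By Lemma 3.1, the first two terms on the right total at most $\Lambda E/0.84$. Since $E/\alpha\ge P^2/5$, Eq. (3.9) gives

$$\mu_0P^2+m\|s_\infty\|^2\lesssim R^2+RP.$$

Therefore

$$P+\sqrt m\,\|s_\infty\|\lesssim R/\mu_0. \tag{3.12}$$

For $k\ge N$ we have $S_k=3s_\infty$. Hence $s_j=s_\infty-\frac23p_{j+m}$ for $N-m\le j\le N$, and

$$\|u\|_{[N-m,N]}\lesssim R/\mu_0. \tag{3.13}$$

(d) We bound the remaining steps by following the aggregated linear model

$$\Psi_k=\sum_{j=k-m+1}^k\big(f_j(z_j)+g_j'(z_k-z_j)\big).$$

We have $\Psi_{-1}=F(x_0)$. For $0\le k\le N$, convexity gives

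$$\begin{aligned}\Psi_k-\Psi_{k-1}&=s_{k-1}'(z_k-z_{k-1})+f_k(z_k)-f_k(z_{k-m})-g_{k-m}'\Delta_k\\&\le s_{k-1}'(z_k-z_{k-1})+\delta_k'\Delta_k.\end{aligned}$$

Summing over $k$ and collecting the coefficient of each step, we find

$$\alpha\sum_{j=0}^{N+\nu-1}u_j's_{\min\{N,\,j+m-\nu\}}\le F(x_0)-\Psi_N. \tag{3.14}$$

By Eq. (1.2) and $F\ge0$,

$$-\Psi_N\le\frac12\sum_{j=N-m+1}^N\|z_N-z_j\|_{M_j}^2\le\frac{\alpha^2mL}{2}\|u\|^2_{[N-m,N]}.$$

In Eq. (3.14), the vector multiplying $u_j$ equals

$$u_j-r_j+\big(s_{\min\{N,\,j+m-\nu\}}-s_j\big).$$

With $U=\|u\|_{[0,N+\nu-1]}$, Eq. (3.11) now gives

$$U^2\le(R+P)U+R^2+\tfrac52\|u\|^2_{[N-m,N]}.$$

Equations (3.12) and (3.13) imply $U\lesssim R/\mu_0$. When $\nu=0$, the omitted step $u_N$ is covered by Eq. (3.13). **Q.E.D.**

### *Completion of the Proof*

Let $\{x_k\}$ now be the sequence of Prop. 1.1, and take the constant $C$ of Lemma 3.2 in Eq. (1.8). Put $\tau=m+d$, so that $\alpha\tau L\le6$. Choose arbitrarily any of $x_{-\tau},\ldots,x_{-1}$ that are not part of the initial data, and define $u_k$ and $s_k$ by Eq. (3.8). Below, $B$ denotes finite quantities that do not depend on $N$.

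(a) We show that for every $t\ge0$,

$$\sum_{k\ge t}\|u_k\|^2\le\frac K{\mu^2}\Big(\frac{F(x_t)}\alpha+\|u\|^2_{[t-\tau,t-1]}\Big),\qquad K=37C^2. \tag{3.15}$$

The points $x_{\ell_i(k)}$ and $x_{c_i(k)+\nu}$ are separated by at most $d$ steps, all with indexes in $[k-\tau+1,k]$. By Eq. (3.3),

$$\|u_k-s_k\|^2\le\alpha^2L^2d\,\|u\|^2_{[k-\tau+1,k]},\qquad k\ge0.$$

Let $\bar s_k$ be defined like $s_k$, but for the sequence $\bar x_k=x_{\max\{k,t\}}$. Then $\bar s_k=s_k$ for $k\ge t+m$, while for $t\le k<t+m$,

$$\|s_k-\bar s_k\|^2\le\alpha^2L^2m\,\|u\|^2_{[t-m,t-1]}.$$

Summing these bounds over $k$, and using $\alpha L\sqrt{d\tau}\le1$ and $\alpha mL\le5$, we get

$$\|u-\bar s\|_{[t,N]}\le\alpha L\sqrt{d\tau}\,\|u\|_{[t,N]}+6\|u\|_{[t-\tau,t-1]}.$$

Lemma 3.2, applied to $\{\bar x_k\}$, therefore gives

$$\mu\|u\|_{[t,N]}\le C\Big(6\|u\|_{[t-\tau,t-1]}+\sqrt{F(x_t)/\alpha}\Big).$$

Letting $N\to\infty$ proves Eq. (3.15).

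(b) We introduce geometric weights. Let $C'=\sqrt{240K}$, define $\xi$ by Eq. (1.9), and put

$$\eta=\frac\xi{1+\xi},\qquad\epsilon=\frac{2\alpha\sigma}{(1+\xi)^2},\qquad\beta=1+\epsilon.$$

Since $\alpha\tau L\le6$, we have

$$20K\epsilon\tau\le\mu^2\eta^2, \tag{3.16}$$

and in particular $\beta^\tau\le3$. Write

$$\mathcal U=\sum_{k=0}^N\beta^k\|u_k\|^2,\qquad\mathcal F=\sum_{k=0}^N\beta^kF(x_k),\qquad\mathcal X=\sum_{k=0}^N\beta^k\|x_k\|^2.$$

The identity $\beta^k=1+\epsilon\sum_{t=1}^k\beta^{t-1}$ and Eq. (3.15) yield

$$\mathcal U\le B+\frac{K\epsilon}{\mu^2}\Big(\frac{\mathcal F}\alpha+3\tau\,\mathcal U\Big).$$

By Eq. (3.16), the coefficient of $\mathcal U$ on the right is less than $1/2$. Hence

$$\mathcal U\le B+\frac{2K\epsilon}{\alpha\mu^2}\mathcal F. \tag{3.17}$$

(c) We view $u_k$ as an approximate subgradient. Convexity of the $f_i$ and Eq. (1.2) show that for all $x$,

$$F(x)\ge F(x_k)+u_k'(x-x_k)-e_k,$$

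where

$$e_k=\frac12\sum_i\|x_k-x_{\ell_i(k)}\|^2_{M_i}\le3\alpha\|u\|^2_{[k-\tau+1,k]}.$$

Take $x=(1-\eta)x_k$. Strong convexity gives $F(x)\le(1-\eta)F(x_k)-\frac\sigma2\eta(1-\eta)\|x_k\|^2$, so

$$u_k'x_k\ge F(x_k)+\frac\sigma2(1-\eta)\|x_k\|^2-\frac{e_k}\eta. \tag{3.18}$$

By Eqs. (3.16) and (3.17),

$$\sum_{k=0}^N\beta^k\Big(\frac\alpha2\|u_k\|^2+\frac{e_k}\eta\Big)\le B+\frac{10\alpha\tau}\eta\,\mathcal U\le B+\eta\mathcal F. \tag{3.19}$$

(d) We sum the identity

$$\|x_{k+1}\|^2-\|x_k\|^2=-2\alpha u_k'x_k+\alpha^2\|u_k\|^2$$

with weights $\beta^k$. Using Eqs. (3.18), (3.19), and $\mathcal F\ge\sigma\mathcal X/2$, we obtain

$$\beta^N\|x_{N+1}\|^2-\|x_0\|^2-\epsilon\mathcal X\le B-2\alpha\sigma(1-\eta)\mathcal X.$$

Since $\epsilon\le2\alpha\sigma(1-\eta)$, the sequence $\beta^N\|x_{N+1}\|^2$ is bounded. This is the assertion, with $\rho=\beta^{-1/2}$. **Q.E.D.**

### *Convergence Rate Comparison with the Gradient Method*

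When $\mu$ is bounded away from zero, Eq. (1.9) gives

$$\rho=1-\alpha\sigma\Big(1+O\big(\sqrt{\sigma/L}\big)\Big).$$

The leading term cannot be improved. For $f_i(x)=\sigma x^2/(2m)$, the sequence $x_k=\varrho^k$ satisfies the cyclic iteration if

$$1-\varrho=\frac{\alpha\sigma}m\sum_{t=0}^{m-1}\varrho^{\nu-t}.$$

By the implicit function theorem, this equation has a root $\varrho=1-\alpha\sigma+O(\sigma^2)$.

Suppose now that $M_i=(L/m)I$, $m\ge30$, and $\alpha=4.14/(mL)$. The convergence factor for a full cycle is

$$\rho^m=\exp\Big(-\big(4.14+O(\sqrt{\sigma/L})\big)\frac\sigma L\Big),$$

uniformly in $m$. One step of the gradient method also accesses every component once. With the best constant stepsize, its worst-case factor is

$$\frac{L-\sigma}{L+\sigma}\approx\exp(-2\sigma/L).$$

On the other hand, Prop. 1.2(c) and the preceding example show that for large $m$, no stepsize that is safe for the whole class can raise the coefficient $4.14$ to $4.30$.

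## 4. Periodic Trajectories and Quadratic Problems

We retain the notation $z_k=x_{k+\nu}$, $g_k=\nabla f_k(z_k)$, and $s_k=g_k+\cdots+g_{k-m+1}$. The cyclic methods then read $x_{k+1}=x_k-\alpha s_k$.

A trajectory for one stepsize is also a trajectory for any larger stepsize, after the functions are scaled down. It therefore suffices to construct each example at the smallest stepsize claimed.

### *Proof of Proposition 1.2*

If $x$ is antiperiodic and $g_k=(Tx)_k/(2\alpha)$, then telescoping gives $\alpha s_k=x_k-x_{k+1}$. In parts (a) and (b) we produce quadratic functions with these gradients.

(a) A real maximizer $x$ in Eq. (3.1) satisfies $M_kx_k=(\Lambda/2)(Tx)_k$. For $\alpha=1/\Lambda$, it is thus an IAG trajectory for the functions $f_k(y)=\frac12y'M_ky$.

(b) Since $m\ge20$, Eq. (1.7) gives $\Lambda\ge4L$. For $\alpha=1/(\Lambda-3L)$ we then have $\alpha L\le1$ and

$$\alpha\Lambda=1+3\alpha L\ge(1+\alpha L)^2.$$

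Let $\eta=\sqrt{\alpha L/2}$ and $\phi(t)=\operatorname{sgn}(t)\max\{|t|-\eta,0\}$. Maximize $\sum_{k=1}^mL_k\phi(x_k)^2$ over the real antiperiodic sequences with $x'Tx=1$. Let $x$ be a maximizer and $V$ the maximum. Testing with a maximizer in Eq. (3.1) and using the triangle inequality gives

$$\sqrt V\ge\sqrt{\Lambda/2}-\eta\sqrt L\ge1/\sqrt{2\alpha}.$$

The Lagrange multiplier condition is $L_k\phi(x_k)=\kappa(Tx)_k$, where

$$\kappa=\sum_{k=1}^mL_k\phi(x_k)x_k\ge V\ge\frac1{2\alpha}.$$

The differences of $x$ are antiperiodic, so

$$2|x_{k+1}-x_k|\le\sum_{j=1}^m|(Tx)_j|\le\frac{\sqrt{LV}}\kappa\le\sqrt{2\alpha L}=2\eta.$$

Consequently $\phi(x_k)=t_kx_{k+1}$ for some numbers $t_k\in[0,1]$ of period $m$. Put $H_k=t_kL_k/(2\alpha\kappa)$. These numbers lie in $[0,L_k]$, are not all zero, and satisfy $H_kx_{k+1}=(Tx)_k/(2\alpha)$. Hence $x$ is an IAP trajectory for $f_k(y)=H_ky^2/2$.

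(c) Substitution shows that $g_k=e^{\mathrm ik\omega/m}$ and $z_k=h(\omega)g_k$ satisfy $x_{k+1}=x_k-\alpha s_k$ when

$$h(\omega)=\frac{\alpha(1-e^{-\mathrm i\omega})e^{\mathrm i\nu\omega/m}}{4\sin^2(\omega/2m)}. \tag{4.1}$$

Normalize $\bar L=1$, let $\alpha=0.87/\Lambda$, and identify $\mathbb R^4$ with $\mathbb C^2$. With $\omega_1=\pi/2$ and $\omega_2=3\pi/4$, set

$$g_k=\big(\sqrt{0.156}\,e^{\mathrm ik\omega_1/m},\ e^{\mathrm ik\omega_2/m}\big),\qquad z_k=\operatorname{diag}\big(h(\omega_1),h(\omega_2)\big)g_k.$$

These sequences have period $8m$. For each component we must find a function with the eight prescribed gradients.

We use the interpolation theorem of Taylor, Hendrickx, and Glineur [THG17]. It states that finitely many points $z_a$, gradients $g_a$, and values $\varphi_a$ come from a convex function whose gradient has Lipschitz constant $G$ if and only if

$$\varphi_a\ge\varphi_b+g_b'(z_a-z_b)+\frac1{2G}\|g_a-g_b\|^2,\qquad\forall\ a,b.$$

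Take all values equal to zero and $G=1$. For $j=1,\ldots,7$, we must examine

$$g_k'(z_k-z_{k-jm})-\tfrac12\|g_k-g_{k-jm}\|^2=0.156\,D_j(\omega_1)+D_j(\omega_2), \tag{4.2}$$

where

$$D_j(\omega)=\operatorname{Re}\big((h(\omega)-1)(1-e^{-\mathrm ij\omega})\big).$$

As $m\to\infty$, we have $h(\omega)\to0.435\pi^2(1-e^{-\mathrm i\omega})/\omega^2$ for both values of $\nu$. The resulting limits, to four decimals, are as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $D_j(\omega_1)$ | −1 | 1.48 | 2.48 | 0 | −1 | 1.48 | 2.48 |
| $D_j(\omega_2)$ | 0.1599 | 0.8670 | −0.2929 | 0.6403 | 0.4804 | −0.2267 | 0.9332 |
| Eq. (4.2) | 0.0039 | 1.0979 | 0.0940 | 0.6403 | 0.3244 | 0.0042 | 1.3201 |

Thus for large $m$ all the interpolation inequalities with $a\ne b$ are strict. For small $\epsilon>0$ they remain valid with gradients $g_k-\epsilon z_k$ and $G=1-\epsilon$. Interpolate these data and add $\epsilon\|x\|^2/2$ to each function. The resulting components are strongly convex, satisfy Eq. (1.2) with $M_i=I$, and have the required gradients. **Q.E.D.**

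### *Proof of Proposition 1.3*

Let $H_k\preceq M_k$ be the Hessian of $f_k$. After translating $x^*$ to the origin, the linear terms cancel in the iteration, so we may take $g_k=H_kz_k$.

One cycle acts on $(x_{-m+1},\ldots,x_0)$ by a matrix that depends continuously on $\alpha$. For small $\alpha>0$, its spectral radius is less than $1$ by Prop. 1.1. It therefore suffices to exclude eigenvalues of modulus $1$ throughout the stated ranges.

Such an eigenvalue would give a nonzero complex trajectory with $x_{k+m}=e^{\mathrm i\omega}x_k$ for all integers $k$. By conjugation we may assume $0\le\omega\le\pi$. If $\omega=0$, then $s_k$ is constant, and periodicity of $x_k$ forces $s_k=0$. Thus $x_k$ is constant, and it is zero because $\sum_kH_k$ is positive definite.

So let $\omega>0$. All sums below run over one cycle, and $q=\sum z_k^*H_kz_k\ge0$.

(a) For IAG we have

$$2x_k-x_{k+1}-x_{k-1}=\alpha(1-e^{-\mathrm i\omega})H_kx_k.$$

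Hence

$$0<\sum\|x_{k+1}-x_k\|^2=\alpha(1-e^{-\mathrm i\omega})q.$$

The right side must be real, so $\omega=\pi$. Equation (3.1) then implies $\alpha\Lambda\ge1$, a contradiction. Sharpness follows from the example in Prop. 1.2(a), which is quadratic.

(b) For IAP put $J=\sum\|s_k\|^2>0$ and $Z=\sum s_{k-1}^*s_k$. We have

$$s_k-s_{k-1}=(1-e^{-\mathrm i\omega})g_k,\qquad z_k-z_{k-1}=-\alpha s_k,$$

so summation by parts gives

$$\alpha Z=(1-e^{\mathrm i\omega})q. \tag{4.3}$$

Using $\sum\|g_k\|^2\le\bar Lq$, we get

$$2(J-\operatorname{Re}Z)=\sum\|s_k-s_{k-1}\|^2\le2(1-\cos\omega)\bar Lq=2\alpha\bar L\operatorname{Re}Z.$$

Thus $J\le(1+\alpha\bar L)\operatorname{Re}Z$.

By Eq. (4.3), $Z$ has argument $-(\pi-\omega)/2$. Rotating it through $(\pi-\omega)/m$ therefore does not decrease its real part. The sequence $\tilde s_k=e^{\mathrm ik(\pi-\omega)/m}s_k$ is antiperiodic, and the smallest eigenvalue of $T$ is $2-2\cos(\pi/m)$. Hence

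$$\operatorname{Re}Z\le\operatorname{Re}\sum\tilde s_{k-1}^*\tilde s_k\le J\cos(\pi/m).$$

It follows that $(1+\alpha\bar L)\cos(\pi/m)\ge1$, again a contradiction.

For sharpness let $\alpha\bar L=\sec(\pi/m)-1$, and identify $\mathbb R^2$ with $\mathbb C$. Take $g_k=e^{\mathrm ik\pi/m}$ and $z_k=h(\pi)g_k$ as in Eq. (4.1). Then $g_k'z_k=\operatorname{Re}h(\pi)=1/\bar L$. The real matrices $H_k=\bar Lg_kg_k'$ have period $m$, norm $\bar L$, and a positive definite sum, and they satisfy $H_kz_k=g_k$. This gives the required periodic trajectory. **Q.E.D.**

## 5. Concluding Remarks

We have replaced the unspecified stepsize threshold and rate in the linear convergence theorem for IAP by bounds that are nearly the best possible for cyclic selection. The threshold depends on the curvature bounds and their order through the single number $\Lambda$. For equal curvature bounds and large $m$, it exceeds twice the limit $2/(mL)$ suggested by treating a cycle as one gradient step.

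Several questions remain open. The best universal constant in Prop. 1.1 lies between $0.84$ and $0.87$, and we have not determined it. The gain survives deviations $d=o(m)$ from the cyclic schedule, but for schedules far from cyclic we make no claim to improve the constant in Eq. (1.5). Finally, our proof uses the linear relation between steps and aggregated gradients. It does not show whether the same range is available with constraints or with nonquadratic regularization.
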